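# Surface corrections and the limits of universality in the extreme statistics of mixing sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** For independent variables, the renormalization group theory of extreme statistics ties a finite-size correction of order $N^{\gamma'}$ to a single shape, the eigenfunction of index $\gamma'$. We determine how far this classification extends to stationary sequences whose strong mixing coefficients are $O(n^{-\beta})$. We show that the distribution function of the maximum of $N$ such variables is $A(u)e^{-N\lambda(u)}+O(N^{-\beta})$, uniformly in the level $u$, and that this error is optimal for the class. It follows that a correction which has an exponent $\gamma'$ and is much larger than $N^{-\beta}$ is a combination of the eigenfunctions of index $\gamma'$ and $\gamma'+1$, joined by a third at one resonant exponent. Examples show that the new terms occur, so that unstable eigenfunctions can appear as decaying corrections. At order $N^{-\beta}$ universality ends. Every smooth, compactly supported shape occurs at that order, and every continuous shape at each higher power, even when the parent distribution is exactly a fixed point.

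## I. Introduction

The records from which extremes are drawn, such as series of water levels or temperatures, are usually both short and correlated. Extreme value statistics (EVS) has a good answer to each difficulty separately. Weak correlations leave the limit distributions of Fisher and Tippett [1] intact [2–4]. For independent, identically distributed (i.i.d.) variables, the leading finite-size correction is known and is itself universal [5,6].

Györgyi, Moloney, Ozogány, Rácz and Droz [7,8] explained the latter fact by a renormalization group (RG) argument, developed further in [9,10]. Near the fixed point with parameter $\gamma$, the RG transformation has eigenfunctions $\psi_\rho$, and a correction decaying as $N^{\gamma'}$ has the shape $\psi_{\gamma'}$. The eigenfunctions with $\rho>0$ are unstable and take no part in the final approach. Reference [8] closes by asking whether these corrections remain valid for sufficiently weakly correlated variables.

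Several results bear on this question. For Gaussian sequences, Rootzén [11] estimated the distance from the independent case. For strongly mixing sequences with a continuous parent, the distribution of the maximum is asymptotically the $N$th power of a "phantom" distribution [12,13], and error bounds for such approximations are given in [14,15]. These bounds come from discarding gaps of $r$ variables between blocks, which costs $r/N$ for a gap and the mixing coefficient $\alpha(r)$ for the dependence across it. For $\alpha(r)\sim r^{-\beta}$ the method cannot resolve corrections below $N^{-\beta/(1+\beta)}$, so it never reaches even the $1/N$ correction of the exponential parent. Finer approximations, of the form $Ae^{-N\lambda}$, are available given a spectral gap [16] or a finite range of dependence [17,18].

Here we answer the question for the class of stationary sequences with $\alpha(n)=O(n^{-\beta})$. We prove that the form $Ae^{-N\lambda}$ holds throughout this class with error $O(N^{-\beta})$. The rate $\lambda$ plays the role of a bulk free energy and $-\ln A$ that of a surface free energy. We then classify the corrections above this error and show by construction that no finite classification exists at or below it.

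For corrections of amplitude $N^{-\sigma}$ the outcome is the following, where $\beta_1=\beta/(1+\beta)$. The table gives the linear span of the shapes that occur, up to linear functions.

| Decay exponent | Span of the shapes |
|---|---|
| $0<\sigma<\beta_1$ | $\psi_{-\sigma}$, as for i.i.d. variables |
| $\beta_1\le\sigma<\beta$ | $\psi_{-\sigma}$ and $\psi_{1-\sigma}$ |
| $\sigma=\beta$ | includes all compactly supported $C^3$ functions |
| $\sigma>\beta$ | all continuous functions |

The second row has exactly two exceptions. If $\sigma=2(1+\gamma)\ge2\beta_1$, then $\psi_{2-\sigma}$ must be added. If $\sigma=\beta_1=1+\gamma$, then $\psi_{1-\sigma}$ must be removed. The first row needs only the classical blocking estimate, and our main contribution is in the other three.

Definitions and the blocking estimates are collected in Sec. II. The bulk and surface terms are derived in Sec. III and used in Sec. IV to classify the shapes. Examples with the new shapes are given in Sec. V, and sequences with prescribed corrections are constructed in Sec. VI. Section VII contains the conclusion and some open problems.

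## II. Shape corrections for stationary sequences

### A. Definitions

Let $(X_i)_{i\in\mathbb Z}$ be a strictly stationary real sequence. Its strong mixing coefficient $\alpha(n)$ is the supremum of $|\Pr(E\cap E')-\Pr(E)\Pr(E')|$ over events $E$ determined by $(X_i)_{i\le0}$ and $E'$ determined by $(X_i)_{i\ge n}$. Functions of these two groups of variables that are bounded by one have covariance at most $4\alpha(n)$ in modulus [19]. Our standing assumption is

$$\alpha(n)\le Kn^{-\beta},\qquad n\ge1,\tag{2.1}$$

for some $K,\beta>0$. We write

$$Q_N(u)=\Pr(X_1\le u,\dots,X_N\le u),\qquad F_N=-\ln Q_N .$$

The fixed point distributions and their densities are

$$M(x;\gamma)=e^{-\tau},\qquad P(x;\gamma)=\tau^{1+\gamma}e^{-\tau},\qquad \tau=\tau(x)=(1+\gamma x)^{-1/\gamma},$$

with $\tau=e^{-x}$ for $\gamma=0$. Functions of $x$ are considered on $1+\gamma x>0$, and all expansions are uniform on compact subsets of this range.

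We say that the maximum has a correction with *amplitude* $\epsilon_N$ and *shape* $\psi$ if $0<\epsilon_N\to0$, $\psi$ is continuous, and for some $a_N>0$ and $b_N$

$$Q_N(a_Nx+b_N)=M(x;\gamma)+\epsilon_NP(x;\gamma)\psi(x)+o(\epsilon_N).\tag{2.2}$$

As in [8], we suppose that the amplitude has an exponent,

$$\epsilon_{pN}/\epsilon_N\to p^{\gamma'},\qquad p=2,3,\dots\tag{2.3}$$

Changing $a_N,b_N$ can add any linear function $c+c'x$ to $\psi$, and $\equiv$ denotes equality up to such functions. The eigenfunctions of [8] are

$$\psi_\rho(x)=\frac{1+(\rho+\gamma)x-(1+\gamma x)^{\rho/\gamma+1}}{\rho(\rho+\gamma)},$$

with limits taken at singular parameter values. In all cases $\psi_\rho''=-\tau^{\gamma-\rho}$.

It is convenient to rewrite (2.2) as

$$F_N(a_Nx+b_N)=\tau+\epsilon_N\phi(\tau)+o(\epsilon_N),\qquad \phi(\tau)=-\tau^{1+\gamma}\psi(x).\tag{2.4}$$

Put $D=\tau\,d/d\tau$ and $\mathcal D=(D-1)(D-1-\gamma)$. Since $d/dx=-\tau^\gamma D$, we have $\psi''=-\tau^{\gamma-1}\mathcal D\phi$ in the sense of distributions. Hence

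$$\psi\equiv\sum_ic_i\psi_{\rho_i}\quad\Longleftrightarrow\quad\mathcal D\phi=\sum_ic_i\tau^{1-\rho_i}.\tag{2.5}$$

Linear shapes correspond to the two-dimensional space $V_1=\ker\mathcal D$.

### B. Blocking estimates

We recall two estimates of the classical type [3,4,14]. Fix $u$ and let $q(n)=Q_n(u)$, with $q(0)=1$. Take $k$ blocks of length $r$ separated by gaps of length $r$, and split them off one at a time. If $q(r)<1$, summing the geometric series of errors gives

$$q(2kr)\le q(r)^k+\frac{Kr^{-\beta}}{1-q(r)}.\tag{2.6}$$

Now suppose $q(N)\ge c>0$, and choose $r=\lceil N^{1/(1+\beta)}\rceil$ and $k=\lfloor N/2r\rfloor$. Either $q(r)=1$, or one of the terms on the right of (2.6) is at least $c/2$. In each case $1-q(r)=O(N^{-\beta_1})$. Discarding a single gap shows that

$$|q(n+N)-q(n)q(N)|\le2[1-q(r)]+Kr^{-\beta}.$$

Thus, for fixed $p$ and uniformly over levels with $Q_N(u)\ge c$,

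$$F_{pN}(u)=pF_N(u)+O(N^{-\beta_1}).\tag{2.7}$$

## III. Bulk and surface terms

In this section the level $u$ is fixed and intervals consist of integers. Constants depend only on $K$, $\beta$ and any subscript they carry. We write osc for the difference between the supremum and the infimum.

### A. A renewal equation

To improve on (2.7) we need long gaps, and we cannot afford to neglect what happens in them. For 1-dependent sequences Haiman [17] obtains an exact recursion by inclusion–exclusion. We modify this idea by expanding in variables with values $\pm1$. This produces geometrically decaying weights, which are positive on short scales.

Let $I(a,b)$ be the indicator that $X_i\le u$ for all $a<i\le b$, with $I(a,a)=1$. Given integers $b,L\ge1$, define

$$l_0=b,\qquad l_j=l_{j-1}+\Big\lfloor\frac{L}{j(j+1)}\Big\rfloor,\qquad \xi_j=2I(l_{j-1},l_j)-1 .$$

Then $l_j\le b+L$. For $n\ge b+L$ we have $I(l_{j-1},n)=\frac12(1+\xi_j)I(l_j,n)$. Substituting this repeatedly into the term that contains the newest $\xi_j$, we obtain the exact identity

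$$I(0,n)=\sum_{j\ge1}2^{-j}\,I(0,b)\,\xi_1\cdots\xi_{j-1}\,I(l_j,n),$$

because the remainder after $j$ steps is at most $2^{-j}$ in modulus.

In the $j$th term, the last factor is separated from the others by the distance $l_j-l_{j-1}+1>L/[j(j+1)]$. Factorizing the mean of that term therefore costs at most $4K2^{-j}[j(j+1)]^\beta L^{-\beta}$. These errors are summable, so

$$q(n)=\sum_{j\ge1}w_j\,q(n-l_j)+O(L^{-\beta}),\qquad n\ge b+L.\tag{3.1}$$

The weights $w_j=2^{-j}\,\mathrm E[I(0,b)\xi_1\cdots\xi_{j-1}]$ do not depend on $n$. The product under the mean vanishes when $I(0,b)=0$ and equals one when $I(0,b+L)=1$. Hence

$$|w_j|\le2^{-j}q(b),\qquad w_j\ge2^{-j}[2q(b+L)-1].\tag{3.2}$$

### B. Relaxation at a fixed scale

If $q(1)=1$, then $q(n)=1$ for all $n$ and there is nothing to prove. Otherwise $q(n)\to0$ by (2.6), and

$$T=\max\{n\ge0:q(n)\ge3/4\}$$

is finite. Call $L$ *admissible* if it is a power of two with $4\le L\le T/3$.

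For admissible $L$ we average (3.1) over $b=1,\dots,L$ and obtain

$$q(n)=\sum_lW(l)\,q(n-l)+O(L^{-\beta}),\qquad n\ge2L.\tag{3.3}$$

The kernel $W$ is supported in $(L/2,2L]$. By (3.2) it is nonnegative and has total mass in $[\frac12,1]$. The term $j=1$ alone gives

$$W(l)\ge\frac1{4L},\qquad L/2<l\le3L/2.\tag{3.4}$$

Define $\hat W(\lambda)=\sum_lW(l)e^{\lambda l}$, and let $\lambda_L$ solve $\hat W(\lambda_L)=1$. Then $1\le e^{\lambda_LL}\le4$. The function

$$h_L(n)=q(n)e^{\lambda_Ln}$$

satisfies (3.3) with the probability kernel $\tilde W(l)=W(l)e^{\lambda_Ll}$ and with error $O(4^{n/L}L^{-\beta})$.

Let $\tilde h$ agree with $h_L$ on $[L,3L]$ and obey this equation without error for $n>3L$. Each step lowers the argument by more than $L/2$, so $|h_L-\tilde h|\le C_SL^{-\beta}$ on $[L,SL]$.

We now apply Doeblin's overlap argument to $\tilde h$. For $a\ge L$, let $\Omega(a)$ be its oscillation on $[a,\infty)$. This equals its oscillation on $[a,a+2L]$, since later values are averages of the preceding ones. For $n\in[a+9L,a+11L]$, four iterations express $\tilde h(n)$ as an average of values on $[a,\infty)$ with the kernel $\tilde W^{*4}$.

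By (3.4), this kernel dominates $4^{-4}$ times the law of a sum of four independent variables, each uniform on $L$ consecutive integers. That law is symmetric and unimodal. Its common mass with a translate by at most $2L$ is therefore at least the probability that the sum exceeds its mean by $L$ or more. This probability is at least $4^{-4}$, as it suffices that each variable lie in its top quarter. Consequently $\Omega(a+9L)\le\vartheta\,\Omega(a)$ with $\vartheta=1-4^{-8}$, and for integers $1\le R\le S$

$$\operatorname*{osc}_{[RL,SL]}h_L\le\vartheta^{\lfloor(R-1)/9\rfloor}\operatorname*{osc}_{[L,3L]}h_L+C_SL^{-\beta}.\tag{3.5}$$

### C. Iteration over scales

We measure the deviation of $q$ from an exponential at an admissible scale by

$$\omega(L)=\operatorname*{osc}_{[L,3L]}\ln h_L .$$

On this interval $\frac34\le h_L\le64$. Thus $\omega(L)\le C$, and the oscillation of $h_L$ there is at most $64\,\omega(L)$.

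The rate $\lambda_L$ is nearly the best possible one. Indeed, let $\lambda$ be any real number and let $\Delta$ be the oscillation of $\ln q(n)+\lambda n$ on $[L,3L]$. The sum $\sum_lW(l)q(3L-l)/q(3L)$ lies in $[\frac12,\frac43]$, equals $1+O(L^{-\beta})$ by (3.3), and is within a factor $e^{\Delta}$ of $\hat W(\lambda)$. Hence $|\ln\hat W(\lambda)|\le\Delta+CL^{-\beta}$. Since the derivative of $\ln\hat W$ is at least $L/2$,

$$\omega(L)\le\Delta+2L|\lambda-\lambda_L|\le5\Delta+CL^{-\beta}.\tag{3.6}$$

Suppose that $L$ and $RL$ are admissible. We use (3.6) at the scale $RL$ with $\lambda=\lambda_L$, and bound $\Delta$ by (3.5) and $h_L\ge\frac34$. The result is

$$\omega(RL)\le500\,\vartheta^{\lfloor(R-1)/9\rfloor}\omega(L)+C_RL^{-\beta}.$$

The prefactor decays exponentially in $R$, so we can fix a power of two $R=R(\beta)$ for which it is at most $R^{-\beta}/2$. Then $(RL)^\beta\omega(RL)\le\frac12L^\beta\omega(L)+C$. Starting from the scales $L<4R$, we conclude that

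$$\omega(L)\le CL^{-\beta}\quad\text{for all admissible }L.\tag{3.7}$$

Next we match the scales, assuming $T\ge12$. By (3.7), the linear function $f_L(n)=\ln h_L(L)-\lambda_Ln$ is within $CL^{-\beta}$ of $\ln q$ on $[L,3L]$. If $2L$ is also admissible, then $f_L-f_{2L}$ is $O(L^{-\beta})$ at $n=2L$ and $n=3L$, and hence on all of $[0,3L]$. Let $L_*$ be the largest admissible scale, so that $3L_*\le T<6L_*$, and put

$$\lambda=\lambda_{L_*},\qquad A=h_{L_*}(L_*)\in[\tfrac34,4],\qquad\mathcal E(n)=q(n)-Ae^{-\lambda n}.$$

For $4\le n\le3L_*$, choose an admissible $L$ with $L\le n\le3L$. Summing the differences over the scales from $L$ up to $L_*$ gives $\ln q(n)-f_{L_*}(n)=O(n^{-\beta})$. For $L_*\le n\le SL_*$, Eq. (3.5) with $R=1$ gives $|h_{L_*}(n)-A|\le C_SL_*^{-\beta}$. The values $n<4$ need no argument. Together these bounds yield

$$|\mathcal E(n)|\le C_Sn^{-\beta},\qquad1\le n\le S(T+1).\tag{3.8}$$

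We also need a lower bound on $\lambda$. Since $q(6L_*)<\frac34$, mixing gives $q(18L_*)\le\frac9{16}+KL_*^{-\beta}$, whereas $Ae^{-\lambda L_*}=q(L_*)\ge\frac34$. By (3.8), $e^{-17\lambda L_*}\le\frac34+CL_*^{-\beta}$. This is at most $\frac45$ once $T$ exceeds a constant $T_0\ge12$, and then

$$\lambda\ge c/(T+1)\tag{3.9}$$

with a constant $c>0$. For $T\le T_0$ we instead set $A=\lambda=1$, and (3.8) and (3.9) hold trivially.

### D. Large batches

It remains to treat $n>S(T+1)$. Put $m=\lfloor n/4\rfloor$ and apply (3.1) with $b=L=m$ at both $n$ and $n-m$. The combination

$$d(k)=q(k)-e^{-\lambda m}q(k-m)=\mathcal E(k)-e^{-\lambda m}\mathcal E(k-m)$$

then satisfies $d(n)=\sum_jw_jd(n-l_j)+O(n^{-\beta})$. By the first bound in (3.2),

$$|\mathcal E(n)|\le\big[e^{-\lambda m}+2q(m)\big]\max_{n/4\le k<n}|\mathcal E(k)|+Cn^{-\beta}.$$

Equation (2.6) with $r=k(T+1)$ gives $q(2k^2(T+1))\le(3/4)^k+4Kk^{-\beta}$. Using this and (3.9), we can fix $S=S(K,\beta)\ge4$ so that the bracket is at most $4^{-\beta}/2$. Then

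$$n^\beta|\mathcal E(n)|\le\tfrac12\max_{1\le k<n}k^\beta|\mathcal E(k)|+C,$$

and induction from (3.8) bounds $n^\beta|\mathcal E(n)|$ for all $n$. We have proved the following.

**Theorem 1.** *For every stationary sequence satisfying (2.1), there are $A(u)\in[\frac34,4]$ and $\lambda(u)\ge0$ such that*

$$\big|Q_N(u)-A(u)e^{-N\lambda(u)}\big|\le CN^{-\beta}\qquad\text{for all }N\ge1,\ u\in\mathbb R,\tag{3.10}$$

*where $C$ depends only on $K$ and $\beta$.*

## IV. Classification of the shapes

Throughout this section we assume (2.1)–(2.3) and $N^\beta\epsilon_N\to\infty$. Theorem 1 says that $F_N(u)$ is linear in $N$ to the required accuracy. The difficulty is that (2.4) holds in an unknown, $N$-dependent normalization, whose effect may be much larger than $\epsilon_N$.

### A. Changing the batch size at a fixed level

Fix an integer $p\geq 2$ and write $u=a_Nx+b_N=a_{pN}x_p+b_{pN}$. By (2.7), $Q_{pN}(u)\to M(x;\gamma)^p$. Khinchin's theorem [20, Theorem 1.2.3] says that when two linear normalizations of one sequence give nondegenerate limits, the map between the normalizations converges to the map between the limits. Hence $\tau(x_p)\to p\tau(x)$ and $a_{pN}/a_N\to p^\gamma$.

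Direct substitution gives

$$\tau(x_p)=m_p\,\tau\Big(\frac x{1+\delta_p}\Big),\qquad\delta_p=\delta_p(N)=\frac{(a_{pN}-\gamma b_{pN})-(a_N-\gamma b_N)}{a_N},\tag{4.1}$$

where $m_p$ is the value of the left side at $x=0$. Here $m_p\to p$ and $\delta_p\to0$. With the notation $\hat T_p\phi(\tau)=p^{\gamma'}\phi(p\tau)$, Eq. (2.4) at size $pN$ becomes

$$F_{pN}(u)=m_p\,\tau\Big(\frac x{1+\delta_p}\Big)+\epsilon_N\hat T_p\phi+o(\epsilon_N).\tag{4.2}$$

The probabilities involved stay away from zero, so we may take logarithms in Theorem 1. For $p\ge3$ this gives

$$F_{pN}(u)-(p-1)F_{2N}(u)+(p-2)F_N(u)=o(\epsilon_N).\tag{4.3}$$

We wish to extract from (4.3) a condition on

$$\Phi_p=\hat T_p\phi-(p-1)\hat T_2\phi+(p-2)\phi .$$

### B. Elimination of the normalizing constants

Taylor expansion gives

$$\tau\Big(\frac x{1+\delta}\Big)=\tau+\delta v_1+\delta^2v_2+O(\delta^3),\qquad v_1=-x\tau',\quad v_2=x\tau'+\tfrac12x^2\tau'',$$

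where $\tau'=-\tau^{1+\gamma}$ and $\tau''=(1+\gamma)\tau^{1+2\gamma}$. The functions $\tau,v_1$ form a basis of $V_1$.

A first bound comes from (2.7), which by (4.2) reads

$$(m_p-p)\tau+m_p\delta_pv_1+\epsilon_N(\hat T_p\phi-p\phi)=o(\epsilon_N)+O(N^{-\beta_1}+\delta_p^2).\tag{4.4}$$

As $\tau$ and $v_1$ are linearly independent and $\delta_p\to0$,

$$\delta_p=O(\epsilon_N+N^{-\beta_1}).\tag{4.5}$$

For $\gamma=-1$, the first term of (4.2) lies exactly in $V_1$, and (4.3) gives $\Phi_p\in V_1$ at once. Let now $\gamma\ne-1$. Then $\tau,v_1,v_2$ form a basis of $V_2=\ker[(D-1-2\gamma)\mathcal D]$, and (4.3) becomes

$$\epsilon_N\Phi_p+S_0\tau+S_1v_1+S_2v_2=o(\epsilon_N)+O(\bar\delta^3).\tag{4.6}$$

Here $\bar\delta=|\delta_2|+|\delta_p|$, the number $S_0$ does not depend on $x$, and

$$S_i=m_p\delta_p^i-m'\delta_2^i\quad(i=1,2),\qquad m'=(p-1)m_2 .$$

By linear independence, $S_1$ and $S_2$ are $O(\epsilon_N+\bar\delta^3)$. On the other hand,

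$$m_pm'(\delta_p-\delta_2)^2=S_1^2-(m_p-m')S_2,\qquad(m_p-m')\delta_2=S_1-m_p(\delta_p-\delta_2),$$

and $m_p-m'\to2-p\ne0$. Thus $\bar\delta^2=O(S_1^2+|S_2|)=O(\epsilon_N+\bar\delta^3)$, which implies

$$\bar\delta^2=O(\epsilon_N),\qquad S_1=O(\epsilon_N).\tag{4.7}$$

Dividing (4.6) by $\epsilon_N$, we see that $\Phi_p$ is a limit of elements of $V_2$. So $\Phi_p\in V_2$ always.

Moreover, (4.7) gives $\delta_p=O(|\delta_2|+\epsilon_N)$. If $\delta_2^2/\epsilon_N\to0$ along a subsequence, then so does $S_2/\epsilon_N$, and $\Phi_p\in V_1$ for every $p$. By (4.5), this is the case when $N^{2\beta_1}\epsilon_N\to\infty$.

It is also the case away from one resonant exponent. From (4.1), $\delta_4(N)=\delta_2(N)+(a_{2N}/a_N)\delta_2(2N)$, so for $p=4$

$$S_1=[2^{2+\gamma}+o(1)]\,\delta_2(2N)-[2+o(1)]\,\delta_2(N).\tag{4.8}$$

Let $\ell$ be the upper limit of $|\delta_2(N)|/\sqrt{\epsilon_N}$ along $N=2^k$. By (4.7) and (4.8), $\ell$ is finite and satisfies $2^{1+\gamma+\gamma'/2}\ell=\ell$. Hence $\ell=0$ unless

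$$\gamma'=-2(1+\gamma).\tag{4.9}$$

### C. Bulk and surface eigenfunctions

Let $V=V_1$ if this space contains every $\Phi_p$, and $V=V_2$ otherwise. Both spaces are invariant under dilations of $\tau$. Split $\phi=\phi_b+\phi_s$, with

$$\phi_b=\hat T_2\phi-\phi,\qquad\phi_s=2\phi-\hat T_2\phi .$$

The condition $\Phi_p\in V$ says that $\hat T_p\phi=p\phi_b+\phi_s$ modulo $V$, which is trivially true for $p=1,2$ as well. Since $\hat T_p\hat T_2=\hat T_{2p}$, it follows that

$$\hat T_p\phi_b=p\phi_b,\qquad\hat T_p\phi_s=\phi_s\qquad\text{modulo }V.\tag{4.10}$$

The first relation is the eigenvalue problem of [8]. The second is its surface counterpart, in which one factor of $p$ is missing.

Let $\mathcal L$ be the differential operator above with kernel $V$. It commutes with dilations. By (4.10), the distributions $\tau^{\gamma'-1}\mathcal L\phi_b$ and $\tau^{\gamma'}\mathcal L\phi_s$ on $(0,\infty)$ are invariant under integer dilations. They are therefore invariant under rational ones, and by continuity under all, so they are constants. Thus

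$$\mathcal L\phi=c\,\tau^{1-\gamma'}+c'\tau^{-\gamma'}.$$

If $V=V_2$, then (4.9) holds and $\mathcal L=(D+1+\gamma')\mathcal D$, so one integration adds a multiple of $\tau^{-1-\gamma'}$ to $\mathcal D\phi$. By (2.5), in either case

$$\psi\equiv c_0\psi_{\gamma'}+c_1\psi_{\gamma'+1}+c_2\psi_{\gamma'+2},\tag{4.11}$$

with $c_2=0$ when $V=V_1$. If $N^{\beta_1}\epsilon_N\to\infty$, then (4.4) and (4.5) with $p=2$ give $\phi_s\in V_1$, so that $c_1=0$ too.

One borderline case remains, namely $\epsilon_N=N^{-\beta_1}$ with $1+\gamma=\beta_1$. Here $c_2=0$, and $t_N=\delta_2(N)/\epsilon_N$ is bounded by (4.5). For $p=4$, the ratio $S_1/\epsilon_N$ converges by (4.6) and equals $2(t_{2N}-t_N)+o(1)$ by (4.8). Boundedness of $t_N$ forces the limit to be zero, so $\Phi_4$ is a multiple of $\tau$.

On the other hand, (4.11) shows that $\phi$ is $(c_1/\gamma)\tau^{\beta_1}\ln\tau$ plus a combination of $\tau^{1+\beta_1}$, $\tau$ and $\tau^{\beta_1}$. The coefficient of $\tau^{\beta_1}$ in $\Phi_4$ is then $-(c_1/\gamma)\ln2$, whence $c_1=0$. We collect the conclusions of this section.

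**Theorem 2.** *Assume (2.1)–(2.3) and $N^\beta\epsilon_N\to\infty$. Then the shape has the form (4.11). Furthermore:*

*(i) $c_2=0$ if $\gamma'\ne-2(1+\gamma)$, and also if $N^{2\beta_1}\epsilon_N\to\infty$;*

*(ii) $c_1=c_2=0$ if $N^{\beta_1}\epsilon_N\to\infty$, and also if $\epsilon_N=N^{-\beta_1}$ and $1+\gamma=\beta_1$.*

In particular, a correction of logarithmic amplitude has the i.i.d. shape $\psi_0$, however small $\beta$ is.

## V. Examples with surface corrections

We shall verify (2.1) by a simple coupling bound. Suppose that, outside an event of probability $\varepsilon$, the sequences $(X_i)_{i\le0}$ and $(X_i)_{i\ge n}$ coincide with two independent sequences. Then $\alpha(n)\le3\varepsilon$.

We denote the inverse function of $\tau$ by $U(y)=(y^{-\gamma}-1)/\gamma$. Then

$$U(\tau(x)/N)=N^\gamma x+(N^\gamma-1)/\gamma\tag{5.1}$$

is a linear normalization, read as $x+\ln N$ for $\gamma=0$.

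### A. A Markov chain with an unstable shape

Consider the random exchange model [21], $X_i=\max(X_{i-1}-1,Z_i)$, in which a level decays steadily and is raised by random inputs. Let the $Z_i>0$ be i.i.d. with distribution function $\exp(-z^{-1-\beta})$. The stationary solution is $X_i=\max_{j\ge0}(Z_{i-j}-j)$, and for $u>0$

$$F_N(u)=Nu^{-1-\beta}+\sum_{j\ge1}(u+j)^{-1-\beta}.$$

Unless $X_0>n$, the variables $(X_i)_{i\ge n}$ can be computed from $Z_1,Z_2,\dots$ alone. Since $\Pr(X_0>n)=O(n^{-\beta})$, condition (2.1) holds.

With $\gamma=1/(1+\beta)$ and $u=N^\gamma(1+\gamma x)$, we obtain (2.4) with $\epsilon_N=N^{-\beta_1}$ and $\phi=\tau^{\beta_1}/\beta$. That is,

$$\psi=-(1+\gamma x)^2/\beta\equiv(2\gamma^2/\beta)\,\psi_\gamma .$$

The correction decays, with $\gamma'=\gamma-1<0$, but its shape is the unstable eigenfunction of index $\gamma'+1>0$.

### B. Events with echoes

To reach all exponents, let $s(y)=y^\mu\ln^m(1/y)$ with $m\in\{0,1,2\}$. For $\mu>\beta_1$ we can choose

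$$\max(0,1-\mu)<\kappa<\min(1,\mu/\beta).$$

We also allow $\mu=\beta_1$, with $m=0$ and $\kappa=1-\beta_1$. Put $k(y)=\lceil y^{-\kappa}\rceil$. Let $\pi(y)=s'(y)/k(y)$ for $y<y_0$, and $\pi(y)=0$ otherwise. For small $y_0$ we have $0\le\pi\le1$.

Take a Poisson process of points $(i,y)$ with unit intensity on $\mathbb Z\times(0,\infty)$. Each point independently produces an echo at $(i+k(y),y)$ with probability $\pi(y)$. Let $Y_i$ be the least $y$ among the points and echoes at site $i$, and set $X_i=U(Y_i)$. Counting the points that occupy $\{1,\dots,N\}\times(0,y)$ directly or through an echo, we find, for $y<y_0$,

$$F_N(U(y))=Ny+\int_0^y\pi(v)\min\{k(v),N\}\,dv=Ny+s(y)-r_N(y).\tag{5.2}$$

For large $N$ the remainder satisfies $0\le r_N\le s(N^{-1/\kappa})$, which is both $O(N^{-\beta})$ and $o(N^{-\mu})$. The same quantity bounds the mean number of points at sites $i\le0$ with an echo beyond site $N$, so (2.1) holds.

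Now take $\mu=\sigma$, and let $m$ be the multiplicity of $\sigma$ as a root of $(z-1)(z-1-\gamma)$. In the normalization (5.1),

$$F_N=\tau+N^{-\sigma}\tau^\sigma(\ln N-\ln\tau)^m+o(N^{-\sigma}).$$

The terms containing $\ln N$ lie in $V_1$. They can be absorbed into $a_N,b_N$ with error $O(N^{-2\sigma}\ln^4N)$. What remains is $\phi=\tau^\sigma(-\ln\tau)^m$, for which $\mathcal D\phi$ is a nonzero multiple of $\tau^\sigma$. Hence a nonzero multiple of $\psi_{1-\sigma}$ occurs with amplitude $N^{-\sigma}$ for every $\sigma\ge\beta_1$, except at the point $\sigma=\beta_1=1+\gamma$ excluded by Theorem 2.

The bulk shape $\psi_{-\sigma}$ occurs for all $\sigma>0$ already for i.i.d. variables [5]. The same calculation applies with $F_1(U(y))=y+y^{1+\sigma}\ln^m(1/y)$ for small $y$, where $m$ is now the multiplicity of $1+\sigma$.

### C. The resonant case

Let $\sigma=2(1+\gamma)$ with $2\beta_1\le\sigma<\beta$. For $\gamma\ne0$, take $s(y)=y^{1+\gamma}$ in (5.2). With $\theta=N^{-1-\gamma}$ we get $F_N=\tau(x)-\theta\tau'(x)+o(\theta^2)$. The surface term is a mere shift to first order. Replacing $x$ by $x+\theta$ leaves

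$$F_N=\tau-\tfrac12\theta^2\tau''+o(\theta^2),$$

so by (2.5) the shape at amplitude $N^{-\sigma}$ is $-\gamma^2(1+\gamma)\psi_{2-\sigma}$.

For $\gamma=0$, take $s(y)=y\ln(1/y)$. Then

$$-\ln F_N=x-\ln[1+(x+\ln N)/N]+o(N^{-2}),$$

which is a linear function of $x$ plus $x^2/(2N^2)+o(N^{-2})$. The shape is $-\psi_0$, with amplitude $N^{-2}$.

Together with Theorem 2, these examples establish the first two rows of the table and both exceptions.

## VI. Breakdown of universality

Echoes only make exceedances attract each other, whereas an arbitrary correction requires interactions of both signs. We therefore combine the addition of Poisson pairs [22] with a probabilistic version of Matérn's deletion of pairs [23].

### A. Creation and annihilation of pairs

Fix $\eta>0$. Let $G(k,y)$, for $k\ge1$ and $y>0$, be continuous in $y$, vanish for $y>1$, and satisfy

$$|G(k,y)|\le\frac y4,\qquad\sum_k|G(k,y)|\le\frac{y^\eta}6,\qquad\sum_{k\ge n}k\int_0^1|G(k,y)|\,dy=O(n^{-\beta}).\tag{6.1}$$

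For points $z=(i,y)$ and $z'=(j,y')$, put $\bar y=\max(y,y')$ and

$$J(z,z')=G(|i-j|,\bar y)/\bar y\qquad\text{if }i\ne j\text{ and }\tfrac12\le y/y'\le2,$$

with $J=0$ otherwise. Let $J_\pm\ge0$ be the positive and negative parts of $J$, and let $d_\pm(z)=\int J_\pm(z,z')\,dz'$, where integration includes summation over the site. By (6.1),

$$|J|\le\tfrac14,\qquad d_+(z)+d_-(z)\le\tfrac12\min\{1,(2y)^\eta\}.\tag{6.2}$$

We build a stationary random set of points in three steps.

1. Take a Poisson process with intensity $\nu=1+d_+-d_-\in[\frac12,\frac32]$.
2. Link each pair of its points independently with probability $J_+(z,z')/[\nu(z)\nu(z')]$, and delete every point that has a link.
3. Add an independent Poisson process of pairs $(z,z')$ with intensity $\frac12J_-(z,z')$.

Let $Y_i$ be the least $y$ among the resulting points at site $i$. It is almost surely positive, it is finite because points with $y>1$ are never deleted, and its law has no atoms.

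To check mixing, cut the lattice at $n/2$ and rebuild each side using only the points, links and pairs that lie entirely on that side. The two sides are then independent. The values $Y_i$ with $i\le0$ or $i\ge n$ are unchanged unless a link or pair of length at least $n/2$ crossed the cut. The mean number of these is $\sum_{k\ge n/2}k\int|G(k,y)|\,dy=O(n^{-\beta})$. Hence (2.1) holds.

### B. Distribution of the maximum

Let $B=\{1,\dots,N\}\times(0,y)$, where $y\to0$ with $Ny$ bounded, and put $\nu(B)=\int_B\nu$. The mean numbers of links and of added pairs that meet $B$ are, respectively,

$$e_\pm=\int_Bd_\pm-\frac12\iint_{B\times B}J_\pm .$$

The added pairs avoid $B$ with probability $e^{-e_-}$.

Let $\Xi$ be the set of Poisson points in $B$ before deletion. Let $Z$ be the number of links meeting $B$, and $Z'$ the number of those whose two endpoints cover $\Xi$. If $Z\le1$, the indicator that no point of $\Xi$ survives equals $\mathbf 1_{\Xi=\emptyset}+Z'$. In general, the two expressions differ by at most $Z(Z-1)$.

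We use the Mecke formula [24, Theorem 4.4]. It states that the mean of a sum over ordered tuples of distinct Poisson points is the integral, against the product intensity, of the mean of the summand with those points inserted. It gives

$$\mathrm EZ'=e^{-\nu(B)}e_+,\qquad\mathrm E\,Z(Z-1)\le e_+^2+2(4y)^\eta e_+=O(Ny^{1+2\eta}).$$

Here $e_+^2$ counts ordered pairs of disjoint links. The other term counts links with a common endpoint. Such an endpoint has second coordinate at most $2y$, so $d_+/\nu\le(4y)^\eta$ there by (6.2).

The probability that $B$ is empty is therefore $e^{-\nu(B)-e_-}(1+e_+)+O(Ny^{1+2\eta})$. On taking logarithms, the terms with $d_\pm$ cancel by the choice of $\nu$, and

$$-\ln\Pr(Y_1,\dots,Y_N\ge y)=Ny+H(N,y)+O(Ny^{1+2\eta}),\tag{6.3}$$

where

$$H(N,y)=\frac12\iint_{B\times B}J=\sum_{k=1}^{N-1}(N-k)\int_0^yG(k,v)\,dv.\tag{6.4}$$

In particular, $\Lambda(y)=-\ln\Pr(Y_1\ge y)=y+O(y^{1+2\eta})$. The variable $\Lambda(Y_i)$ is standard exponential, so

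$$X_i=U(\Lambda(Y_i))$$

has exactly the distribution $M(x;\gamma)$. Up to a null set, $X_i\le U(\tau/N)$ means $Y_i\ge y$, where $\Lambda(y)=\tau/N$. In the normalization (5.1), Eq. (6.3) thus becomes

$$F_N=\tau+H(N,y)+O(N^{-2\eta}),\qquad Ny=\tau+O(N^{-2\eta}).\tag{6.5}$$

### C. Prescribing the shape

Let $\sigma\ge\beta$ and $\eta=2\sigma/3$, so that the error in (6.5) is $o(N^{-\sigma})$. Let $\phi$ correspond to the desired shape by (2.4). Fix a smooth nonincreasing function $\zeta$ equal to one on $(0,\frac12]$ and to zero on $[1,\infty)$.

If $\sigma>\beta$ and $\phi$ is continuous, choose $C^3$ functions $\phi_m$ with compact support in $(0,\infty)$ that converge to $\phi$ locally uniformly. For numbers $1\ge y_1>y_2>\dots\to0$, to be fixed below, put

$$\zeta_m(y)=\zeta(y/y_m)-\zeta(y/y_{m+1})\ge0 .$$

If $\sigma=\beta$ and $\phi$ is itself $C^3$ with compact support, we use only one term, with $\phi_1=\phi$ and $\zeta_1(y)=\zeta(y/y_1)$. In both cases set $\chi_m(t)=t^{-\sigma}\phi_m(t)$, with $\chi_m(0)=0$, and define

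$$H(t,y)=y^\sigma\sum_m\zeta_m(y)\chi_m(ty),\tag{6.6}$$

$$G(k,y)=\partial_y\big[H(k+1,y)-2H(k,y)+H(k-1,y)\big].$$

The $m$th term of $G$ is an average of $\partial_y[y^{\sigma+2}\zeta_m(y)\chi_m''(ty)]$ over $|t-k|\le1$. Since $y\zeta_m'(y)$ is uniformly bounded, this term is at most $C_my^{\sigma+1}$ in modulus, and it vanishes unless $y\le y_m$ and $ky\le C_m$. The constants $C_m\ge1$ do not depend on the choice of the $y_m$, and we take them to bound $|\chi_m|$ as well.

The three quantities in (6.1) are then at most

$$y\sum_mC_my_m^\sigma,\qquad y^\eta\sum_mC_m^2y_m^{\sigma/3},\qquad\frac{n^{-\beta}}\sigma\sum_mC_m^{3+\beta}y_m^{\sigma-\beta}.$$

The last bound follows by integrating $C_m^3y^{\sigma-1}$ up to $\min(y_m,C_m/n)$. Hence (6.1) holds if the $y_m$ are small enough.

We also take $y_m$ so small that $\chi_m$ vanishes on $[0,y_m]$. Then $H(0,y)=H(1,y)=0$, and $|H(t,y)|\le y^\eta\to0$ as $y\to0$. Integrating $G$ in $y$ and summing twice in $k$ shows that (6.6) is indeed the function (6.4).

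Finally,

$$N^\sigma H(N,y)=\sum_m\zeta_m(y)\phi_m(Ny).$$

For small $y$ the weights $\zeta_m(y)$ add up to one, and when $\sigma>\beta$ each fixed weight eventually vanishes. The sum therefore tends to $\phi(\tau)$ locally uniformly, and (6.5) gives the following.

**Theorem 3.** *Let $\gamma\in\mathbb R$ and $\beta>0$. Suppose either that $\sigma=\beta$ and $\psi$ is $C^3$ with compact support in $1+\gamma x>0$, or that $\sigma>\beta$ and $\psi$ is any continuous function on that range. Then there is a stationary sequence with $\alpha(n)=O(n^{-\beta})$ and parent distribution exactly $M(x;\gamma)$ whose maximum has a correction with amplitude $N^{-\sigma}$ and shape $\psi$.*

For this parent the i.i.d. theory gives no correction at all, so the whole effect is due to the correlations.

Theorem 3 also shows that Theorem 1 is optimal. Take $\sigma=\beta$, and let $\phi$ be supported in $(\frac12,\frac32)$ with $\phi(1)=1$. At the level $u=U(1/N)$,

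$$F_N(u)-2F_{2N}(u)+F_{3N}(u)=N^{-\beta}[1+o(1)],$$

whereas this combination vanishes for every function $Ae^{-N\lambda}$. Since $Q_{pN}(u)\to e^{-p}$, there is a $c>0$ such that for all large $N$

$$\inf_{A,\lambda}\ \max_{p=1,2,3}\big|Q_{pN}(u)-Ae^{-pN\lambda}\big|\ge cN^{-\beta}.$$

## VII. Conclusion and outlook

For sequences with $\alpha(n)=O(n^{-\beta})$, the rule that the exponent of a correction fixes its shape holds for amplitudes much larger than $N^{-\beta/(1+\beta)}$. Between that order and $N^{-\beta}$, the shapes are still built from the RG eigenfunctions, but the ends of the batch contribute one whose index is raised by one, and at the resonance one whose index is raised by two. From order $N^{-\beta}$ on, the shapes span an infinite-dimensional space. A practical consequence is that an index fitted to the shape of a correction in correlated data need not equal its decay exponent, and may even be positive.

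Several questions remain. We have determined the span of the attainable shapes, but not which signs of $c_1$ and $c_2$ are possible. Sequences with long memory that fail to be strongly mixing are not covered. Finally, for fields in $d$ dimensions, such as the percolation problem studied in [7], one expects separate terms from faces, edges and corners, with indices $\gamma'+k/d$ for $k=0,\dots,d$. It would be interesting to find their ranges of validity.
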